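# Polynomial-Time Recovery of Low-Rank Matrices Beyond the Sharp Restricted Isometry Bound of Nuclear Norm Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nuclear norm minimization (NNM) recovers every matrix of rank $r$ if the restricted isometry constant of the measurement operator satisfies $\delta_{2r}<1/\sqrt2$ or, more generally, $\delta_{tr}<\sqrt{(t-1)/t}$ for some $t\ge4/3$. These bounds are sharp for NNM and for $\ell_1$ minimization. We show that they are not the limit of efficient recovery. For every $t>4/3$, there is an $\epsilon>0$, independent of rank and dimension, such that a deterministic polynomial-time algorithm stably recovers all matrices of rank $r$, and all $r$-sparse vectors, whenever $\delta_{tr}\le\sqrt{(t-1)/t}+\epsilon$. The proof gives no numerical value of $\epsilon$. For sparse vectors and $t$ in an interval to the right of $4/3$, the algorithm works under every fixed bound below $t/(4-t)$, the value at which uniqueness is lost. With constants that depend on the rank, it works under the explicit condition $\delta_{2r}\le5/7$, and under $\delta_2\le8/11$ for rank one. The main step is a rigidity theorem: near the sharp bound, a wrong solution of NNM reveals a direction correlated with its own error.

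**Index Terms:** Affine rank minimization (ARM), nuclear norm minimization (NNM), restricted isometry property, sparse recovery.

## I. INTRODUCTION

Many estimation problems in signal processing and control ask for a low-rank matrix that explains a small number of linear measurements. The basic formulation is affine rank minimization (ARM),

$$\min_X\ \operatorname{rank}(X)\quad\text{subject to}\quad\mathcal A(X)=b, \tag{1}$$

where $\mathcal A:\mathbb R^{n_1\times n_2}\to\mathbb R^m$ is linear. This problem is NP-hard, and its standard convex replacement [1] is

$$\min_X\ \|X\|_*\quad\text{subject to}\quad\mathcal A(X)=b. \tag{2}$$

On diagonal matrices, (1) and (2) become sparse recovery and $\ell_1$ minimization.

The two programs are usually compared through the restricted isometry constant $\delta_s$ [1], [2]. It is the least $\delta$ such that

$$(1-\delta)\|X\|_F^2\le\|\mathcal A(X)\|_2^2\le(1+\delta)\|X\|_F^2\quad\text{whenever }\operatorname{rank}(X)\le\lceil s\rceil .$$

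Program (1) recovers all matrices of rank $r$ if $\delta_{2r}<1$. Cai and Zhang [3] proved that (2) does so if

$$\delta_{tr}<\sqrt{(t-1)/t}\quad\text{for some }t\ge4/3. \tag{3}$$

They also showed that no larger constant works for (2). For vectors and $t=2$, this negative result is due to Davies and Gribonval [4]. For $t<4/3$, the sharp bound for $\ell_1$ minimization is $t/(4-t)$ [5], and uniqueness itself can fail there. Thus the gap between (1) and (2) opens at $t=4/3$.

Much work has aimed at narrowing this gap. Malek-Mohammadi, Babaie-Zadeh, and Skoglund [6], building on [7], minimize concave approximations of the rank through reweighted nuclear norm programs. They prove that the global minimizers do at least as well as NNM, and they observe a strict gain numerically. Guarantees for global minimizers of nonconvex programs, as in [6], [8], [9], do not by themselves give efficient algorithms. Moreover, reweighted $\ell_1$ schemes can fail with $\delta_{2r}$ arbitrarily close to $1/\sqrt2$ [4]. Message passing improves on NNM in experiments, but with random operators [10]. To our knowledge, no polynomial-time algorithm has been shown to work for all operators under any constant larger than that in (3).

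In this paper, we give such an algorithm, called Iterative Spectral Escape (ISE). It goes beyond (3) for every $t>4/3$, by a margin that depends only on $t$. For sparse vectors and $t$ slightly above $4/3$, it closes the whole gap. For fixed rank, we obtain explicit margins. The constant factor in the running time is very large, so the results concern what polynomial time allows, and we do not propose ISE as a practical solver.

Section II describes the algorithm, and Section III states its guarantees. Section IV contains the proofs, and Section V concludes the paper.

*Notations:* We take $n_1=n_2=n$. This loses nothing, since we can pad with zeros and append the padded entries as measurements without increasing $\delta_s$. In the *matrix case*, the domain of $\mathcal A$ is $\mathbb R^{n\times n}$. In the *vector case*, all matrices are diagonal and singular vectors are signed coordinate vectors. Singular values $\sigma_i(X)$ and eigenvalues $\lambda_i(X)$ are in decreasing order, and $\|X\|$ is the operator norm. A best approximation of rank at most $r$ is denoted by $[X]_r$. Projectors are orthogonal. We write $Q(X,Y)=\langle\mathcal A(X),\mathcal A(Y)\rangle$ and $Q(X)=Q(X,X)$.

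## II. THE ISE ALGORITHM

### A. An example

Let $n=3r$ and $W=\operatorname{diag}(I_r,-\tfrac12I_{2r})$. Let $\mathcal A$ be $\sqrt{12/7}$ times the projection onto the orthogonal complement of $W$. The $2r$ largest singular values carry $5/6$ of $\|W\|_F^2$, so $\delta_{2r}=5/7$.

The matrices $X_0=\operatorname{diag}(I_r,0)$ and $Z=\tfrac13I=X_0-\tfrac23W$ have the same measurements. Since $Z$ is an average of rotated copies of $X_0$, no convex orthogonally invariant penalty strictly prefers $X_0$ to $Z$. Yet the error of $Z$ is easy to find, because it is the bottom eigenvector of $Q$.

### B. The main idea

In general, $Q$ has a large null space, and its bottom eigenvector is useless. We therefore restrict $Q$ to matrices that are symmetric in the leading singular vectors of the wrong solution $Z$. We show that, near the bound (3), either a direction read directly from the singular value decomposition (SVD) of $Z$ correlates with the error, or the restricted form has an isolated bottom eigenvector that does.

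This gives a list of directions of constant size. A search of constant depth over such lists halves the residual. The residual is observable, so the best candidate can be selected after each search, and the branching does not accumulate. Guessing within a small eigenspace is related in spirit to subspace enumeration [11].

### C. Search directions

Let $Z=\sum_iz_iu_iv_i^T$ be any SVD with $z_1\ge\dots\ge z_n$. Put $U_N=[u_1,\dots,u_N]$, $V_N=[v_1,\dots,v_N]$, and

$$\mathcal S_N=\{U_NSV_N^T:\ S=S^T\}.$$

In the vector case, $\mathcal S_N$ consists of the vectors supported on the $N$ largest coordinates of $Z$.

For an integer $L$, the *cutoffs* are the numbers $\min(n,\lceil ir/L\rceil)$ with $1\le i\le L^2$. The list $\mathcal D_L(Z)$ contains the following matrices of unit Frobenius norm.

- **(D1)** The matrices $u_iv_k^T$ with $i,k\le\min(n,L)$, where $i=k$ in the vector case.
- **(D2)** For each cutoff $N$, the matrix $U_NV_N^T/\sqrt N$.
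- **(D3)** For each cutoff $N$, one element of the unit sphere of $\mathcal S_N$ that minimizes $Q$ there to within $1/L$.

The list has at most $3L^2$ elements. If $L$ divides $M$, then $\mathcal D_M(Z)$ contains a valid choice of $\mathcal D_L(Z)$.

### D. The final algorithm

> **Input:** $\mathcal A$, $b$, $r$, a tolerance $\eta>0$, and an integer $M$.
>
> **Initialization:** $X=0$.
>
> **Body:** While $\rho=\|\mathcal A(X)-b\|_2$ exceeds $2M\eta$, do the following.
>
> 1. Put $h=\rho/M$. For each $\nu=\|X\|_*+i\sqrt r\,h$ with integer $|i|\le M^2$, let $\mathcal P_\nu$ be the Frobenius projection onto
> $$\mathcal K_\nu=\{Z:\ \|Z\|_*\le\nu,\ \|\mathcal A(Z)-b\|_2\le h\}.$$
> Skip $\nu$ if this set is empty.
> 2. For each $\nu$, build a tree of depth $M^4$ with root $\mathcal P_\nu(X)$. The children of $Z$ are $\mathcal P_\nu(Z\pm h\Gamma)$ for $\Gamma\in\mathcal D_M(Z)$.
> 3. Among the truncations $[Z]_r$ of all nodes, let the new $X$ be one with the least residual.
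>
> **Output:** $X$.

*Remark 1.* An iteration uses a number of *basic operations* bounded in terms of $M$. These are SVDs, symmetric eigenvalue problems, and projections onto $\mathcal K_\nu$.

*Remark 2.* Exact arithmetic is unnecessary. The inequalities in Section IV-B leave room for errors of size $\rho/\operatorname{poly}(n,M)$, and the relevant set $\mathcal K_\nu$ contains a ball of such a radius. Hence the ellipsoid method computes adequate projections in polynomial time. An SVD of a nearby matrix suffices, since Theorem 4 below applies to that matrix too.

## III. PERFORMANCE ANALYSIS

We say that ISE *succeeds* on a class of operators if there are constants $M$ and $C$ with the following property. Whenever $\mathcal A$ is in the class, $\operatorname{rank}(X_0)\le r$, and $\|\mathcal A(X_0)-b\|_2\le\eta$, the algorithm stops after at most $C\log(2+\|b\|_2/\eta)$ basic operations, and its output satisfies

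$$\|X-X_0\|_F\le C\eta .$$

Without noise, $\eta$ can be chosen arbitrarily small, and the iterates converge linearly to $X_0$.

### A. Recovery beyond the bound of NNM

**Theorem 1.** *For every $t>4/3$, there is an $\epsilon>0$ such that, in both the matrix and the vector case, ISE succeeds on the operators with*

$$\delta_{tr}\le\sqrt{(t-1)/t}+\epsilon .$$

*The constants $\epsilon$, $M$, and $C$ depend only on $t$.*

By [3, Thm. 2.2 and Prop. 3.2], for all large $r$ this class contains operators on which (2) fails.

### B. The exact threshold for sparse vectors near $t=4/3$

**Theorem 2.** *There is a $t_0\in(4/3,2)$ such that the following holds in the vector case. For $4/3<t\le t_0$ and $\delta<t/(4-t)$, ISE succeeds on the operators with $\delta_{tr}\le\delta$, with constants depending only on $t$ and $\delta$. If $tr$ is an integer, no method recovers all $r$-sparse vectors under the condition $\delta_{tr}\le t/(4-t)$.*

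### C. Explicit bounds for fixed rank

**Theorem 3.** *In the matrix case, ISE succeeds on the operators with $\delta_{2r}\le5/7$, with constants depending only on $r$. For $r=1$, it succeeds on the operators with $\delta_2\le8/11$.*

For comparison, $1/\sqrt2\approx0.707$, $5/7\approx0.714$, and $8/11\approx0.727$.

### D. The escape property

All three recovery guarantees follow from the next theorem.

**Theorem 4.** *Consider one of the following settings, where $s$ is an integer.*

- *(a) The matrix case, with $4/3<t_1\le s/r\le t_2$ and $\delta_s\le\sqrt{1-r/s}+1/L$.*
- *(b) The vector case, with $4/3\le t_1\le s/r\le t_2$ and $\delta_s\le\sqrt{1-r/s}+1/L$.*
- *(c) The matrix case, with $\delta_{2r}\le5/7$, or with $r=1$ and $\delta_2\le8/11$.*

*There is an integer $L$, depending only on $t_1,t_2$ in (a) and (b) and only on $r$ in (c), with the following property. Suppose that $\operatorname{rank}(X_0)\le r$, $W=X_0-Z\ne0$, and*

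$$\|Z\|_*\le\|X_0\|_*+\frac{\sqrt r\,\|W\|_F}{L},\qquad\|\mathcal A(W)\|_2\le\frac{\|W\|_F}{L}. \tag{4}$$

*Then every choice of $\mathcal D_L(Z)$ contains a $\Gamma$ with $|\langle\Gamma,W\rangle|\ge\|W\|_F/L$.*

## IV. PROOFS

### A. Preliminaries

We use Weyl's inequalities, the Courant–Fischer theorem, and Mirsky's inequality $\sum_i|\sigma_i(A)-\sigma_i(B)|\le\|A-B\|_*$ [12]. Splitting an SVD into blocks of $s$ terms gives the standard bound

$$\|\mathcal A(X)\|_2\le\sqrt{1+\delta_s}\,\big(\|X\|_F+\|X\|_*/\sqrt s\big). \tag{5}$$

We also use the following *sampling fact*. If $k$ is an integer, a vector in $[0,1]^n$ with sum at most $k$ is an average of indicators of sets of size at most $k$. Consequently, a matrix $0\preceq\Pi\preceq I$ with $\operatorname{tr}\Pi\le k$ is the mean of a random projector of rank at most $k$. If $\operatorname{tr}\Pi=k$, the rank is exactly $k$.

The next lemma is a version of an inequality in [13].

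**Lemma 1.** *For integers $2\le s\le k$, $\delta_k\le(2k/s-1)\delta_s$.*

*Proof:* It suffices to treat a matrix $X$ of unit Frobenius norm with exactly $k$ SVD terms $X_1,\dots,X_k$. Put $A=\sum_iQ(X_i)-1$ and $B=\sum_{i\ne l}Q(X_i,X_l)$. Apply the definition of $\delta_s$ to $\sum_ic_iX_i$, and average over the permutations of $c$. Taking $c$ with $s$ ones and $k-s$ zeros, and then $c=(1,-1,0,\dots,0)$, gives

$$\Big|A+\frac{s-1}{k-1}B\Big|\le\delta_s,\qquad\Big|A-\frac{B}{k-1}\Big|\le\delta_s .$$

Now $Q(X)-1=A+B$ is $k/s$ times the first expression minus $(k-s)/s$ times the second. ∎

The identity

$$t^3-(t-1)(4-t)^2=(3t-4)^2 \tag{6}$$

shows that $\frac{4-t}{t}\sqrt{(t-1)/t}<1$ for $4/3<t\le2$. Thus, in setting (a), $\delta_{(2+c)r}\le1-c$ for some $c>0$ when $r$ and $L$ are large. Likewise, $\delta_{2r}\le1-c$ for all $r$ when $L$ is large.

### B. Proofs of Theorems 1–3

Assume that Theorem 4 applies and that $\delta_{2r}\le1-\mu^2$ with $\mu>0$. Let $M$ be a multiple of $L$ with $M\ge\max(32L,4/\mu)$.

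In any iteration, $\eta<h/2$ and $\|X-X_0\|_F\le2\rho/\mu\le M^2h/2$. Since $X-X_0$ has rank at most $2r$, some value of $\nu$ satisfies

$$\sqrt r\,h\le\nu-\|X_0\|_*\le2\sqrt r\,h .$$

For this value, $X_0\in\mathcal K_\nu$, so $\mathcal P_\nu$ does not increase distances to $X_0$.

Let $Z\in\mathcal K_\nu$, and suppose that $W=X_0-Z$ has $\|W\|_F>\rho/8\ge4Lh$. Then (4) holds with a factor of two to spare. By Theorem 4, some $\Gamma\in\mathcal D_M(Z)$ has $|\langle\Gamma,W\rangle|\ge4h$. For one child of $Z$, the squared distance to $X_0$ is therefore smaller by at least $7h^2$.

At the root, this squared distance is at most $M^4h^2/4$. Hence some node has $\|Z-X_0\|_F\le\rho/8$. Its truncation is within $\rho/4$ of $X_0$ and has residual at most $\sqrt2\rho/4+\eta\le\rho/2$. Thus each iteration halves the residual. On termination, $\|X-X_0\|_F\le(2M+1)\eta/\mu$.

Theorem 3 now follows from setting (c). For Theorem 1, take $s=\lceil tr\rceil$, $t_1=t$, and $t_2=t+1$. Lemma 1 and (6) provide $\mu$ when $\epsilon\le1/L$ is small enough.

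For Theorem 2, take $L$ from setting (b) with $t_1=4/3$ and $t_2=3$. The functions $t/(4-t)$ and $\sqrt{(t-1)/t}$ agree at $4/3$, so they differ by at most $1/L$ on some interval $[4/3,t_0]$. Lemma 1 gives $\delta_{2r}\le\delta(4-t)/t<1$, which provides $\mu$.

For the converse, let $v\in\mathbb R^{2r}$ be the constant unit vector. The matrix $\sqrt{4/(4-t)}\,(I-vv^T)$ has $\delta_{tr}=t/(4-t)$ and a $2r$-sparse null vector. ∎

### C. Setting for the proof of Theorem 4

Suppose that every $L$ has a counterexample. All asymptotic notation refers to $L\to\infty$, and we pass to subsequences freely. We may assume that $s/r$ converges and that $r$ is either constant or tends to infinity. In setting (c), put $s=2r$. Since $\delta_s$ stays away from $1$, (4) forces $n>s$.

We write $A\approx B$ if

$$\|A-B\|_F=o(\sqrt r)\quad\text{and}\quad\|A-B\|_*=o(r).$$

By (5), this implies $\|\mathcal A(A-B)\|_2=o(\sqrt r)$.

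After orthogonal changes of bases,

$$W=\operatorname{diag}(w_1,\dots,w_r,-w_{r+1},\dots,-w_n),\qquad w_i\ge0 .$$

In the matrix case, the $w_i$ are decreasing. In the vector case, the first $r$ coordinates contain the support of $X_0$. Mirsky's inequality, or the triangle inequality for vectors, gives

$$\|X_0\|_*-\|Z\|_*\le\sum_{i\le r}w_i-\sum_{i>r}w_i. \tag{7}$$

Scale $X_0$ and $Z$ so that the larger of these two sums equals $r$. Then $\|W-[W]_s\|_F\le2r/\sqrt s$. The lower isometry bound for $[W]_s$, together with (4) and (5), gives $\|W\|_F=O(\sqrt r)$. In summary,

$$\sum_{i\le r}w_i=r-o(r),\quad\sum_{i>r}w_i\le r,\quad\|W\|_F=O(\sqrt r),\quad\|\mathcal A(W)\|_2=o(\sqrt r). \tag{8}$$

Sections IV-D to IV-H treat settings (a) and (b). Section IV-I treats setting (c).

### D. Near equality in the bound of NNM

Put

$$j=s-r,\quad\omega=\sqrt{j/s},\quad\alpha=1-\omega,\quad\beta=1+\omega,\quad H=\operatorname{diag}(I_r,0).$$

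Note that $\alpha\beta=r/s$. The next identity is a rearrangement of the one behind (3) in [3].

**Lemma 2.** *Let $P$ be a random projector with $\langle G,P\rangle=0$. Put $D=(r/j)\,\mathbb EP$, $A_-=\omega G-\alpha P$, and $A_+=\omega G+\beta P$. Then*

$$\begin{aligned}&\beta^2\,\mathbb E\big[Q(A_-)-\alpha\|A_-\|_F^2\big]+\alpha^2\,\mathbb E\big[\beta\|A_+\|_F^2-Q(A_+)\big]\\&\qquad=2\alpha\beta\omega^3\big(\operatorname{tr}D-\|G\|_F^2\big)+4\omega^3Q(G,G-D).\end{aligned} \tag{9}$$

*Proof:* Let $R=\alpha\beta(P-\mathbb EP)$. Since $\alpha\beta\,\mathbb EP=\omega^2D$,

$$\beta A_-=\omega G+\omega^2(G-D)-R,\qquad\alpha A_+=\omega G-\omega^2(G-D)+R .$$

Hence $\beta^2\,\mathbb EQ(A_-)-\alpha^2\,\mathbb EQ(A_+)=4\omega^3Q(G,G-D)$. The remaining terms follow from $\|A_-\|_F^2=\omega^2\|G\|_F^2+\alpha^2\operatorname{tr}P$ and the analogous formula for $A_+$. ∎

Call a diagonal matrix $\Pi=\operatorname{diag}(p_i)$ a *profile* if

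$$0\preceq\Pi\preceq I,\qquad\Pi H=0,\qquad j-o(r)\le\operatorname{tr}\Pi\le j,\qquad W\approx H-(r/j)\Pi .$$

**Lemma 3.** *Under (8), the entries $w_i\ge r/j$ with $i>r$ have squared sum $o(r)$. The other entries with $i>r$, multiplied by $j/r$, form a profile.*

*Proof:* Let $G$ retain the first $r$ diagonal entries of $W$ and the $k$ later entries with $w_i\ge r/j$. Put $D=G-W$ and $\Pi=(j/r)D$. Then $0\preceq\Pi\preceq I$ and $\operatorname{tr}\Pi\le j-k$. By the sampling fact, $\Pi=\mathbb EP$ with $\operatorname{rank}(G)+\operatorname{rank}(P)\le s$.

The left side of (9) is at least $-o(r)$. Therefore $\|G\|_F^2\le\operatorname{tr}D+o(r)\le r+o(r)$. As $\langle G,H\rangle=r-o(r)$, we obtain $\|G-H\|_F^2=o(r)$ and $\operatorname{tr}D=r-o(r)$. Finally, $G-H$ has rank at most $s$, so $G\approx H$. ∎

Given a profile $\Pi$, call a matrix $0\preceq\Psi\preceq I$ *available* if $\operatorname{tr}\Pi\le\operatorname{tr}\Psi\le j$ and, for some constant $\gamma\in(0,1)$,

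$$0\preceq\Pi-\gamma\Psi\preceq(1-\gamma)I .$$

In particular, $\Pi$ is available.

A random matrix $T$ is *tangent to $H+P$* if $T=T_1+T_2+T_3$ with $\mathbb E\|T_k\|_F^2=O(r)$, where the columns of $T_1$ and the rows of $T_2$ lie in the range of $H+P$, and $\operatorname{rank}(T_3)=o(r)$. *Tangent to $H$* means the same with $P=0$.

**Lemma 4.** *Let $\Psi$ be available. Let $P$ be a random projector with $PH=0$, $\operatorname{rank}(P)\le j+o(r)$, and $\mathbb EP\approx\Psi$. If $T$ is tangent to $H+P$, then*

$$\mathbb EQ(H,T)=\alpha\beta\,\mathbb E\langle H+P,T\rangle+o(r), \tag{10}$$

$$\mathbb EQ(P,T)=\mathbb E\big\langle\omega^2H+(1+\omega^2)P,\ T\big\rangle+o(r). \tag{11}$$

*Proof:* By Lemma 1, there is an $\varepsilon=o(1)$ such that the isometry constant is at most $\omega+\varepsilon$ at all the ranks $s+o(r)$ that occur below. At these ranks, the forms

$$Q_-=Q-(\alpha-\varepsilon)\|\cdot\|_F^2,\qquad Q_+=(\beta+\varepsilon)\|\cdot\|_F^2-Q$$

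are nonnegative.

Mix $P$, with weight $\gamma$, with a projector of rank at most $j$ and mean $(\Pi-\gamma\Psi)/(1-\gamma)$. Apply (9) to the mixture with $G=H$. The right side is $o(r)$. By nonnegativity, $\mathbb EQ_\pm(A_\pm)=o(r)$ also holds for $P$ alone.

Each $T_k$ spans with $A_\pm$ a space of matrices of rank at most $s+o(r)$. The Cauchy–Schwarz inequality on that space gives $\mathbb E|Q_\pm(A_\pm,T_k)|=o(r)$. Thus

$$\mathbb EQ(A_-,T)=\alpha\,\mathbb E\langle A_-,T\rangle+o(r),\qquad\mathbb EQ(A_+,T)=\beta\,\mathbb E\langle A_+,T\rangle+o(r).$$

Substitute $H=(\beta A_-+\alpha A_+)/(2\omega)$ and $P=(A_+-A_-)/2$. ∎

The next lemma shows that the error cannot have a diffuse part.

**Lemma 5.** *Suppose that the entries of a profile stay bounded away from $1$. Then every set of its entries with maximum $o(1)$ has sum $o(r)$.*

*Proof:* Otherwise, rescaling these entries gives an available diagonal $\Psi$ with $\operatorname{tr}\Psi=j$ and $\|\Psi\|=o(1)$. Let $K=\lceil4s/\alpha\rceil$. Then $(K/j)\Psi$ is the mean indicator of a random set of size $K$. Let $P_k$ be the coordinate projector onto a uniformly random $k$-subset of this set. By exchangeability,

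$$f(k)=\frac{\mathbb EQ(P_k)}{k}-\frac ks$$

is affine in $k$.

Lemma 4 applies to $P_j$. Equation (11) with $T=P_j$ gives $f(j)=1+o(1)$. Equation (10) gives $Q(H)=\alpha\beta r+o(r)$ and $Q(H,\Psi)=\alpha\beta j+o(r)$. Since $Q$ is positive semidefinite,

$$\mathbb EQ(P_K)\ge\frac{Q(H,\mathbb EP_K)^2}{Q(H)}=\frac{K^2}{s}-o(r).$$

So $f(K)\ge-o(1)$, and interpolation gives $f(s)\ge1-s/K-o(1)$. Hence $\mathbb EQ(P_s)\ge(2-\alpha/4-o(1))s$. This contradicts the upper isometry bound, because $\beta=2-\alpha$. ∎

### E. Bounded rank

The following lemma also holds in setting (c).

**Lemma 6.** *Let $r$ be constant. Put $k=2r$ in the matrix case and $k=r$ in the vector case. Then $\sigma_{k+1}(W)=o(1)$, and $\sum_{i>k}\sigma_i(W)$ stays bounded away from zero.*

*Proof:* Let $N=\min(n,\lfloor\sqrt L\rfloor)$, and write $A^{\flat}=U_NU_N^TAV_NV_N^T$. Since the directions (D1) fail, $\|W^\flat\|_F=O(N/L)=o(1)$. If $N<n$, Weyl's inequality gives

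$$\|Z-Z^\flat\|=z_{N+1}\le\sigma_{N+1-r}(W)\le\frac{2r}{N+1-r}=o(1).$$

If $N=n$, then $Z=Z^\flat$. Now $W=(X_0-X_0^\flat)+W^\flat-(Z-Z^\flat)$, and the first term has rank at most $k$. This proves the first claim.

If the second claim failed, then $W\approx[W]_k$ along a subsequence. This contradicts (8), because $\delta_k$ stays away from $1$. ∎

For constant $r$, the entries of the profile from Lemma 3 stay away from $1$. Indeed, suppose that one tends to $1$. Raise the corresponding $w_i$ to $r/j$, and shrink the other entries with index above $r$ to keep their total at most $r$. This changes $W$ by $o(1)$ in nuclear norm and preserves (8), but it violates the first assertion of Lemma 3.

Lemmas 5 and 6 now contradict each other. We may therefore assume that $r\to\infty$.

### F. Rigidity of the error and of the operator

**Lemma 7.** *There are a coordinate projector $F$ with $FH=0$ and a number $d$ such that*

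$$W\approx W':=H-dF,\qquad d\operatorname{tr}F=r+o(r),\qquad0<\lim d\le\lim\alpha/\omega .$$

*Moreover, let $(e_i)$ be any orthonormal basis of the range of $F$, taken to be the coordinate basis in the vector case, and put $q_i=Q(e_ie_i^T)$. Let $\Theta=\sum_i\theta_ie_ie_i^T$ and $\Xi=\sum_i\xi_ie_ie_i^T$ satisfy $\operatorname{tr}\Theta=0$, $\|\Theta\|=O(1)$, and $\|\Xi\|_F=O(\sqrt r)$. Then, for every nonrandom $T_0$ tangent to $H$,*

$$Q(\Theta,\Xi+T_0)=\sum_iq_i\theta_i\xi_i+o(r). \tag{12}$$

*Proof:* We apply Lemma 4 to projectors that select basis vectors independently, with probabilities of sum at most $j$. Their rank exceeds $j+r^{2/3}$ with probability at most $e^{-cr^{1/3}}$. All quantities below have polynomially bounded second moments, so setting the projector to zero on this event changes their means negligibly. Coordinates with $p_i=0$ are omitted.

*Step 1.* Use the coordinate basis and the probabilities $p_i$ of a profile. Let $T=P\Phi$, where $\Phi=\operatorname{diag}(\varphi_i)$ and $|\varphi_i|\le1$. By independence,

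$$\mathbb EQ(P,T)=Q(\Pi,\Pi\Phi)+\sum_iq_ip_i(1-p_i)\varphi_i .$$

By (11), the left side is $(1+\omega^2)\operatorname{tr}(\Pi\Phi)+o(r)$. By (8) and (10),

$$Q(\Pi,\Pi\Phi)=\frac jrQ(H,\Pi\Phi)+o(r)=\omega^2\operatorname{tr}(\Pi\Phi)+o(r).$$

Choosing the signs of the $\varphi_i$ gives

$$\sum_ip_i\,\big|q_i(1-p_i)-1\big|=o(r). \tag{13}$$

Since $q_i\le\beta+o(1)$, the entries exceeding $\omega/\beta$ by any fixed amount have sum $o(r)$. As $\lim\omega/\beta<1/2$, we can delete entries and obtain a profile with $\Pi\preceq\tfrac12I$ for which (13) still holds.

*Step 2.* Let $\Theta$ be diagonal and traceless with $|\theta_i|\le p_i/2$. Then $\Psi=\Pi+\Theta$ is available, with $\gamma=1/2$. Let $\Xi$ be diagonal with $\sum_i\xi_i^2/p_i=O(r)$ and $\max_i|\xi_i|/p_i=O(\sqrt r)$. Sample $P$ with mean $\Psi$, and take $T=P\Psi^{-1}\Xi+T_0$. Since $\langle P,T_0\rangle=o(r)$, equation (11) becomes

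$$Q(\Psi,\Xi+T_0)+\sum_iq_i(1-p_i-\theta_i)\xi_i=(1+\omega^2)\operatorname{tr}\Xi+\omega^2\langle H,T_0\rangle+o(r).$$

Subtracting the same equation for $\Theta=0$ gives (12) for these matrices.

*Step 3.* In Step 2, take $\Xi=\Pi$ and $T_0=-(j/r)H$. Then $\|\mathcal A(\Xi+T_0)\|_2=o(\sqrt r)$, so $\sum_iq_ip_i\theta_i=o(r)$.

Put $g_i=p_i/(1-p_i)\in[0,1]$, and let $\bar g$ be the mean of the $g_i$ with weights $p_i$. Choose $\theta_i=p_i(g_i-\bar g)/2$. By (13), $\sum_ip_i(g_i-\bar g)^2=o(r)$. Hence

$$\sum_ip_i(p_i-\bar p)^2=o(r),\qquad\bar p=\lim\frac{\bar g}{1+\bar g}.$$

Lemma 5 excludes $\bar p=0$, and Step 1 gives $\bar p\le\lim\omega/\beta$.

Let $F$ project onto the coordinates with $p_i\ge\bar p/2$, and put $p_0=\operatorname{tr}\Pi/\operatorname{tr}F$. Then $p_0\to\bar p$ and $\Pi\approx p_0F$, so $p_0F$ is a profile. The first assertion holds with $d=rp_0/j$, because $r/j=\alpha\beta/\omega^2$.

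This profile is diagonal in every orthonormal basis of the range of $F$. Repeating Step 2 in such a basis, with $\Theta$ scaled by a constant, proves (12). ∎

### G. Locating the error from the SVD of $Z$

Put $J=H+F$. By (7) and Lemma 7, $\|X_0\|_*\le\|Z\|_*+o(r)$. Together with (4), this gives

$$\|X_0\|_*=\|Z\|_*+o(r). \tag{14}$$

The directions (D2) fail, and consecutive cutoffs differ by $o(r)$. Therefore

$$\langle U_NV_N^T,W\rangle=o(r)\qquad\text{for all }N=O(r). \tag{15}$$

In setting (a), $\lim\omega>1/2$, so $\lim d<1$. This gap yields a stability version of Mirsky's inequality. The comparison matrix in its proof follows an idea of Li and Mathias [14].

**Lemma 8.** *In setting (a), suppose that a matrix $Y$ satisfies*

$$\|Y\|_*\le\sum_{i\le r}\sigma_i(Y+W)-\sum_{i>r}\sigma_i(Y+W)+o(r). \tag{16}$$

*Let $U$ and $V$ collect $O(r)$ left and right singular pairs of $Y$ whose singular values are at least a constant $\tau>0$. Then $\bar U=J(U+V)/2$ satisfies*

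$$\|U-\bar U\|_F^2+\|V-\bar U\|_F^2=o(r). \tag{17}$$

*Proof:* By Mirsky's inequality, we may replace $W$ by $W'$ in (16). Write $\hat A=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$, and let $B=\hat W'+\hat Y_+$, where $\hat Y_+$ is the positive part of $\hat Y$. Then

$$B\succeq\hat W',\qquad B\succeq\hat Y+\hat W',\qquad\operatorname{tr}B=\|Y\|_* .$$

The eigenvalues of $\hat W'$ belong to $\{1,d,0,-d,-1\}$. Let $\mathcal I$ be the set of positions of $1$ and $-d$ in their decreasing list. The second inequality above and (16) give $\sum_{i\in\mathcal I}\lambda_i(B)\ge\|Y\|_*-o(r)$. The eigenvalues of $\hat W'$ outside $\mathcal I$ sum to $d\operatorname{tr}F-r=o(r)$. Hence

$$\sum_{i\notin\mathcal I}\big(\lambda_i(B)-\lambda_i(\hat W')\big)=o(r), \tag{18}$$

and every term is nonnegative.

Let $P$ project onto the span of the selected vectors $(u_i,v_i)/\sqrt2$, so that $\hat Y_+\succeq\tau P$. Fix $\lambda\in\{d,0,-1\}$. Let $\mathcal E$ be its eigenspace for $\hat W'$, and let $\mathcal E_>$ be the sum of the higher eigenspaces.

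Suppose that the compression of $P$ to $\mathcal E$ has trace at least $cr$. Since $\operatorname{rank}(P)=O(r)$, there is a subspace $\mathcal E'\subset\mathcal E$ of dimension at least $c'r$ on which $\|Py\|_2\ge c'\|y\|_2$. For $x\in\mathcal E_>$ and $y\in\mathcal E'$,

$$(x+y)^T(B-\lambda I)(x+y)\ge\min(d,1-d)\|x\|_2^2+\tau\|P(x+y)\|_2^2\ge c''\|x+y\|_2^2 .$$

The last step uses $c'\|y\|_2\le\|P(x+y)\|_2+\|x\|_2$. By the Courant–Fischer theorem, at least $c'r$ terms of (18) are at least $c''$, a contradiction.

Thus $P$ has trace $o(r)$ outside the eigenspaces of $1$ and $-d$. The sum of these two eigenspaces is $\{(x,x):Jx=x\}$, which gives (17). ∎

**Lemma 9.** *There is a cutoff $N=O(r)$ with the following properties.*

1. *$W\approx W_N$ for some $W_N\in\mathcal S_N$.*
2. *There is a linear map $\Xi$ from $\mathcal S_N$ to the symmetric matrices supported on the range of $F$, with $\|\Xi(A)\|_F\le\|A\|_F$, such that $A\approx\Xi(A)+T_0$ whenever $\|A\|_F=\sqrt r$. Here $T_0$ is tangent to $H$. Its rank is at most $2r+o(r)$ in the matrix case and $r+o(r)$ in the vector case.*

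*Proof in the vector case:* Let $x_i$ be the entries of $X_0$. From $Z\approx X_0-H+dF$ and (14),

$$\sum_{i\le r}\big(|x_i-1|-|x_i|+1\big)=o(r).$$

The summand equals $2\min(1,(1-x_i)_+)$. Hence, apart from $o(r)$ indices, the set $\Omega=\{i:|Z_{ii}|\ge d/2\}$ consists of the support of $F$ and some $r'$ of the first $r$ coordinates, and $Z$ is positive on it.

Equation (15) with $N=|\Omega|$ gives $r'-d\operatorname{tr}F=o(r)$. So $\Omega$ differs from the support of $J$ in $o(r)$ indices. Round $|\Omega|$ up to a cutoff, and take $\Xi(A)=FA$.

*Proof in the matrix case:* Put $N_0=\min(n,2r+\operatorname{tr}F)$. Since $Z\approx X_0-W'$, we have $\sum_{i>N_0}z_i=o(r)$. By (14), Lemma 8 applies to $Y=Z$.

*Step 1: choice of $N$.* Let $\tau\to0$ so slowly that (17) still holds for the pairs with $i\le N_0$ and $z_i\ge\tau$. Round their number up to a cutoff $N$. This adds $o(r)$ pairs. Thus (17) holds for $U_N,V_N$, and $\sum_{i>N}z_i=o(r)$.

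*Step 2: property 2.* By (17), each of $U_N-\bar U$ and $V_N-\bar U$ is the sum of a matrix with rank $o(r)$ and bounded operator norm and a matrix with operator norm $o(1)$. So, if $A=U_NSV_N^T$ and $\|A\|_F=\sqrt r$, then

$$A\approx\bar US\bar U^T+T_3,\qquad\operatorname{rank}(T_3)=o(r),\qquad\|T_3\|_F=O(\sqrt r).$$

The matrix $A'=\bar US\bar U^T$ is symmetric and supported on the range of $J$. Take $\Xi(A)=FA'F$ and $T_0=HA'+FA'H+T_3$.

*Step 3: few singular values of $Z$ are large.* In Steps 3 and 4, matrix products are written in the singular bases of $Z$, and $E_k$ projects onto the first $k$ coordinates. Fix a small $\gamma>0$, and put $k=\lceil\gamma r\rceil$. We claim that $z_k=O(1)$.

Suppose that $z_k\to\infty$. Let $R=I-2E_k$ and $Y=ZR$, and let $P$ project onto $\ker X_0$. Since $ZP=-WP$,

$$\|E_kP\|_F\le\|W\|_F/z_k,\qquad(Y+W)RP=-2WE_kP .$$

The range of $P$ has codimension at most $r$, so

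$$\sum_{i>r}\sigma_i(Y+W)\le2\|W\|_F^2/z_k=o(r).$$

Also, (15) gives $\|Y+W\|_*\ge\langle E_{N_0}R,Y+W\rangle=\|Y\|_*-o(r)$. Hence $Y$ satisfies (16).

The first $k$ singular pairs of $Y$ are $(u_i,-v_i)$. Applying Lemma 8 to both $Z$ and $Y$, in the bases of that lemma, we find that $U_k-V_k$ and $U_k+V_k$ both have Frobenius norm $o(\sqrt r)$. This contradicts $\|U_k\|_F^2\ge\gamma r$.

*Step 4: property 1.* Let $\mathcal P(A)=\tfrac12E_N(A+A^T)E_N$ be the projection onto $\mathcal S_N$. It is a contraction in both the nuclear and the operator norm. For unit vectors $u$ and $v$,

$$\begin{aligned}\|uv^T-\mathcal P(uv^T)\|_*&\le\|(I-E_N)u\|_2+\|(I-E_N)v\|_2+\|E_N(u-v)\|_2\\&\le\sqrt{6(1-u^TE_Nv)} .\end{aligned}$$

Summing over an SVD and using the Cauchy–Schwarz inequality gives

$$\|A-\mathcal P(A)\|_*^2\le6\|A\|_*\big(\|A\|_*-\operatorname{tr}(E_NA)\big). \tag{19}$$

Write $A^\circ=(I-E_k)A(I-E_k)$. By (14) and (15),

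$$\|X_0^\circ\|_*\le\|X_0\|_*-\operatorname{tr}(E_kX_0)=\|Z^\circ\|_*+o(r),\qquad\operatorname{tr}(E_NX_0^\circ)=\|Z^\circ\|_*+o(r).$$

Step 3 gives $\|Z^\circ\|_*=O(r)$. So (19) yields $\|X_0^\circ-\mathcal P(X_0^\circ)\|_*=o(r)$. The same estimate holds for $Z^\circ$ by Step 1, and therefore for $W^\circ$.

Finally, $\|W-W^\circ\|_*\le\sqrt{2k}\,\|W\|_F=O(\sqrt\gamma\,r)$. Since $\gamma$ is arbitrary, $\|W'-\mathcal P(W')\|_*=o(r)$. This difference has operator norm at most $2$, so $W\approx\mathcal P(W')$. ∎

### H. Proof of Theorem 4 in settings (a) and (b)

Let $N$ be the cutoff from Lemma 9. We show that the second smallest eigenvalue of $Q$ on $\mathcal S_N$ stays away from zero.

Fix a large constant $\ell$, and let $\psi(x)=\max(-\ell,\min(x,\ell))$ act on eigenvalues. The function $A\mapsto\operatorname{tr}\psi(\Xi(A))$ is continuous and odd. Hence every two-dimensional subspace of $\mathcal S_N$ contains an $A$ with $\|A\|_F=\sqrt r$ for which $\Theta=\psi(\Xi(A))$ is traceless.

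By Lemma 9, $A\approx\Theta+B$ with $B=\Xi(A)-\Theta+T_0$. At most $r/\ell^2$ eigenvalues are clipped. So $B$ has rank at most $(2+\ell^{-2}+o(1))r$ in the matrix case and $(1+\ell^{-2}+o(1))r$ in the vector case. For large $\ell$, the consequence of (6) noted in Section IV-A, or the bound on $\delta_s$ for vectors, gives

$$Q(B)\ge c\|B\|_F^2$$

with a constant $0<c\le\alpha$.

Since $\psi(x)(x-\psi(x))\ge0$ and $q_i\ge\alpha-o(1)$, two applications of (12) give

$$Q(\Theta)\ge\alpha\|\Theta\|_F^2-o(r),\qquad Q(\Theta,B)\ge-o(r).$$

Therefore

$$Q(A)\ge c\big(\|\Theta\|_F^2+\|B\|_F^2\big)-o(r)\ge cr/2-o(r).$$

By the Courant–Fischer theorem, the second smallest eigenvalue is at least $c/2-o(1)$.

On the other hand, $Q(W_N)=o(r)$ and $\|W_N\|_F^2\ge r-o(r)$. So both $W_N/\|W_N\|_F$ and the direction $\Gamma$ from (D3) have Rayleigh quotient $o(1)$. Up to sign, both are within $o(1)$ of the bottom eigenvector. It follows that

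$$|\langle\Gamma,W\rangle|=(1-o(1))\|W\|_F ,$$

which contradicts the choice of the counterexamples. ∎

### I. Proof of Theorem 4 in setting (c)

Rescale $Q$ so that $\|X\|_F^2\le Q(X)\le\kappa\|X\|_F^2$ at rank at most $2r$. Here $\kappa=6$, or $r=1$ and $\kappa=19/3$. Put $g=1+\sqrt2$ and $\kappa_0=g^2$. We pass to convergent subsequences of all scalars and omit terms that are $o(1)$.

Write $W=G-D_1-D_2$, where $G$ holds the first $r$ diagonal entries and $D_1$ the next $r$. By (8), $\|G\|_F^2\ge r$, $\operatorname{tr}(D_1+D_2)\le r$, and $\|D_1\|\le1$. By Lemma 6, $\|D_2\|\to0$ and $\operatorname{tr}D_2=\phi r$ with $\phi>0$.

We need three inequalities. First, let $G'$ and a random $Y$ be diagonal, with disjoint supports of total size at most $2r$. The identity $Q(gG'-Y)-Q(G'/g+Y)=4\sqrt2\,Q(G',G'-Y)$ gives

$$4\sqrt2\,Q(G',G'-\mathbb EY)\ge(\kappa_0-\kappa/\kappa_0)\|G'\|_F^2-(\kappa-1)\,\mathbb E\|Y\|_F^2. \tag{20}$$

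Next, let $0\le c\le1$. Let $Y$ be $c$ times a sum of $r$ coordinate projectors of rank one, drawn independently with probabilities proportional to the entries of $D_2$. Let $Y'$ be an independent copy. A coordinate repeats with probability $o(1)$. Using $Q(\mathbb EY)\ge2Q(G,\mathbb EY)-Q(G)$, we obtain

$$\begin{aligned}(\kappa_0+1-\kappa)r&\le\mathbb EQ(gG-Y)-\tfrac12\,\mathbb EQ(Y+Y')\\&\le(4+2\sqrt2)\,Q(G,G-cD_2/\phi).\end{aligned} \tag{21}$$

Finally, Jensen's inequality for $Y+Y'$ with $c=1$ gives

$$r+\|D_1\|_F^2\le Q(G-D_1)=Q(D_2)\le\kappa\phi^2r/2. \tag{22}$$

*Rank one.* Let $a=w_2$, so that $\phi\le1-a$. If $a\ge2/5$, then (22) gives $\kappa>6.44$.

Otherwise, use (20) with $G'=G$ and $Y$ the projector onto the second coordinate, and use (21) with $c=\phi/(1-a)$. The two inner products, weighted by $a$ and $1-a$, sum to $Q(G,W)=0$. This gives

$$\kappa\ge\kappa_0+\frac{1-a}{1-a+\sqrt2\,a}>6.34 .$$

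Both cases contradict $\kappa=19/3$.

*Arbitrary fixed rank.* Let $\kappa=6$, so that $\kappa_0-\kappa/\kappa_0>4.79$. By (22), $\phi\ge1/\sqrt3$. Call an entry of $D_1$ *large* if it exceeds $2/3$. Let $ar$ and $a'r$ be the sum and the squared sum of the large entries. Then $a'\le a\le1-\phi<0.43$.

Write $D_1+D_2=\tfrac13D_2/\phi+\tfrac23D'$. Then $D'\succeq0$ and $\operatorname{tr}D'\le r$. Keep the entries of $D'$ that exceed $1$, and sample the others by the sampling fact. This gives a $Y$ with mean $D'$, rank at most $r$, and $\mathbb E\|Y\|_F^2\le(1+3a'/4)r$. By (20) and (21),

$$0=\frac{Q(G,W)}{r}\ge\frac13\cdot0.121-\frac23\cdot\frac{0.21+3.75a'}{4\sqrt2}.$$

Hence $a'>0.035$.

Now let $G'$ be $G$ minus the large entries, of which there are at most $3ar/2$. Sample the remaining entries of $D_1+D_2$ with the common amplitude $(1-a)/(1-3a/2)\ge1$. The resulting $Y$ satisfies $G'-\mathbb EY=W$ and $\operatorname{rank}(G')+\operatorname{rank}(Y)\le2r$. Moreover,

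$$\frac{\mathbb E\|Y\|_F^2}{r}\le\frac{(1-a)^2}{1-3a/2}<0.983 .$$

The last bound holds because the fraction is convex in $a$ and is below $0.983$ at both $0.035$ and $0.43$. Thus (20) gives

$$0\ge4.79\cdot1.035-5\cdot0.983>0 ,$$

a contradiction. ∎

## V. CONCLUSION

For every $t>4/3$, polynomial-time recovery of low-rank matrices and sparse vectors extends strictly beyond the sharp restricted isometry bound of convex relaxation. The reason is that a failure of NNM near this bound is rigid. At large rank, its error has essentially two levels of singular values, and it is exposed by the SVD of the wrong solution or by one restricted eigenvalue problem.

For sparse vectors and $t$ slightly above $4/3$, this determines the polynomial-time threshold, which equals the uniqueness threshold $t/(4-t)$. For $t=2$, we have not determined the threshold, and the margin that is uniform in the rank comes from a limiting argument. Finding that threshold, and turning the escape step into a practical method, remain open.
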